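# An Elementary Proof of Consensus for Networked Lagrangian Systems Under Dynamic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of H. Wang's consensus theorem for uncertain Lagrangian systems under adaptive dynamic feedback. As in that theorem, the directed graph switches with a dwell time, and its unions over consecutive, uniformly bounded intervals contain directed spanning trees. A change of variables turns the $n$ systems into $2n$ single integrators with square-integrable inputs, and one counting argument shows that these integrators agree. No stability theorem for switching networks and no input-output theory is invoked, and the same proof covers arbitrary constant communication delays. Convergence of the velocities uses the customary bound, uniform in position, on the Coriolis and regressor matrices. The original proof uses this bound tacitly, and an example shows that it cannot be omitted.

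**Index Terms—** Consensus, Lagrangian systems, adaptive control, switching topology, communication delays.

## I. Introduction

Agreement among agents that see only their neighbors underlies much of cooperative robotics. For single integrators, the effects of switching topology and communication delays are well understood [1]–[4]. For Lagrangian agents, they must be handled together with nonlinear and often uncertain dynamics [5], [6]. Early adaptive schemes for switching topology relied on passivity with balance-type conditions on the graphs (e.g., [7]), or on distributed observers (e.g., [8]). Wang [9] avoided both by generating the reference velocity dynamically, and obtained consensus under a dwell time and a uniform joint spanning-tree condition.

Between a standard energy estimate and a final Barbalat argument, the proof in [9] has three layers:

1. Uniform asymptotic stability of the unforced disagreement dynamics is quoted from [4]. The usual proof of this fact rests on Wolfowitz's theorem on infinite products of stochastic matrices [2].
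2. A theory of uniform integral-$\mathcal L_p$ stability is developed, because the network is driven by the derivative of a square-integrable signal.
3. The input-output theorem for stable linear filters is applied twice, to the positions and to the reference velocities.

Delays call for further quoted stability results. The later analysis in [10] keeps this architecture. The schemes in [11], [12] treat switching directed graphs with different controllers, and [12] again takes the single-integrator result as a lemma. One could also appeal to a robust consensus theorem such as that of [13], but the main difficulty would then lie in the citation.

In this paper, we replace all three layers by one elementary proposition, proved in full. The positions are treated as additional vertices of the network, so that no filter remains to be analyzed. The inputs are absorbed into two moving barriers, so that the unforced system need not be studied. The weighted distances to these barriers are monotone, and convergence follows by counting vertices. We obtain Theorems 1–3 of [9] with the same controller, gains, graph conditions and constant delays. For the velocities we make explicit one boundedness property that [9] uses without listing it (Property 4 below). Without it, that part of the theorem is false.

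The ingredients have precedents. Removing a differentiated input by a shift of the state is the first step of [9, Proposition 1]. Rewriting second-order agents as a first-order network on twice as many vertices is familiar for double integrators (see, e.g., [14]). The diameter over a delay window and the integral form of connectivity come from Moreau [3]. Comparing a root with the midpoint of the range is used by Shi and Johansson [13], [15]. The count with two sets is the one behind the fact that a product of $N-1$ rooted graphs is nonsplit [16], and a similar count appears in [17]. The contribution here is their combination into a direct proof. We do not claim the robustness of first-order consensus as a new fact.

## II. Preliminaries

### A. Graph Theory

We follow the conventions of [9]. In a directed graph on $\{1,\dots,n\}$, an edge $(i,j)$ means that system $i$ receives information from system $j$. The weight $w_{ij}$ is positive on edges and zero elsewhere. The graph *contains a directed spanning tree* if it has a *root*, that is, a vertex reachable from every other vertex by a directed path. The union of several graphs consists of all their edges.

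We need only one observation: *if a proper subset $S$ of the vertices contains a root, then there is an edge $(i,j)$ with $i\notin S$ and $j\in S$.* To find one, follow a path to the root from any vertex outside $S$.

The switching graph takes values in a finite family of weighted graphs. Hence the weights $w_{ij}(t)$ are bounded, and the nonzero ones are at least some $\underline w>0$.

### B. Equations of Motion of Lagrangian Systems

System $i$ has position $q_i\in\mathbb R^m$ and control torque $\tau_i$, and obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{1}$$

The model functions are locally Lipschitz, and differential equations are understood almost everywhere. The following properties are those listed in [9].

*Property 1:* $M_i(q_i)=M_i(q_i)^\top\ge cI$ for some constant $c>0$.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i(q_i)\dot\zeta+C_i(q_i,\dot q_i)\zeta+g_i(q_i)=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$, with a known regressor $Y_i$ and an unknown constant vector $\vartheta_i$.

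For the velocities, and only for them, we also use the following.

*Property 4:* $C_i$ and $Y_i$ are bounded, uniformly in $q_i$, when their other arguments range over bounded sets.

*Remark 1:* Property 4 holds for revolute-joint manipulators with the usual regressors, where $q_i$ enters only through sines and cosines. Compare also [12, (A1)]. The proof in [9] uses it when it infers that $\dot s_i$ in (4) below is bounded without having bounded $q_i$. Section V shows that Properties 1–3 alone do not suffice.

## III. Consensus With Switching Topology

Fix $\alpha>0$ and symmetric positive definite matrices $K_i,\Gamma_i$, and write $\xi_i=\dot q_i+\alpha q_i$. The controller of [9] generates a reference velocity $z_i$ by

$$\dot z_i=-\alpha\dot q_i+\sum_j w_{ij}(t)(\xi_j-\xi_i). \tag{2}$$

With $s_i=\dot q_i-z_i$ and $Y_i=Y_i(q_i,\dot q_i,z_i,\dot z_i)$, it applies

$$\tau_i=-K_is_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^\top s_i. \tag{3}$$

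Put $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$. By Property 3,

$$M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta\vartheta_i. \tag{4}$$

**Theorem 1** ([9, Theorem 1]): *Assume Properties 1–3. Let the graph be constant on each interval $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge T_D>0$. Suppose that there are indices $0=i_1<i_2<\cdots$ and a constant $L$ such that every interval $[t_{i_p},t_{i_{p+1}})$ has length at most $L$ and the union of its graphs contains a directed spanning tree. Then every solution of (1)–(3) exists for all $t\ge0$ and satisfies $q_i-q_j\to0$ for all $i,j$. With Property 4, it also satisfies $\dot q_i\to0$ for all $i$.*

The proof rests on the next proposition. It allows delays for use in Section IV. For Theorem 1, the reader may set $T=T_{ij}=0$.

**Proposition 1:** *Let $x_1,\dots,x_N$ be locally absolutely continuous real functions on $[0,\infty)$ such that*

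$$\dot x_i=\sum_j a_{ij}(t)\,[x_j(t-T_{ij})-x_i]+e_i,\qquad t\ge T. \tag{5}$$

*Here $0\le T_{ij}\le T$, $e_i\in\mathcal L_2$, and the $a_{ij}\ge0$ are measurable with $\sum_j a_{ij}\le W$. Suppose that there are $h>T$ and $\delta\in(0,1]$ such that, for every $t\ge T$, the graph*

$$\mathcal H(t)=\Big\{(i,j):\int_{t+T}^{t+h}a_{ij}(\sigma)\,d\sigma\ge\delta\Big\}$$

*has a root. Then the diameter $D(t)$ of the set $\{x_i(\sigma):1\le i\le N,\ t-T\le\sigma\le t\}$ is bounded on $[T,\infty)$ and tends to zero.*

*Proof:* Put $H=Nh$ and $\rho=\frac12\delta^{N-1}e^{-WH}$. It suffices to show that

$$D(t+H)\le(1-\rho)D(t)+2\int_t^{t+H}\sum_i|e_i(\sigma)|\,d\sigma,\qquad t\ge T. \tag{6}$$

Indeed, the last term is bounded and tends to zero by the Cauchy–Schwarz inequality. Since $D$ is bounded on $[T,T+H]$, it is then bounded throughout, and $\limsup D\le(1-\rho)\limsup D$ forces $D\to0$.

To prove (6), move the time origin to the instant in question. Take any open interval $(\ell,\ell+d)$ containing all values of the $x_i$ on $[-T,0]$. Let $E(t)=\int_0^t\sum_i|e_i|$ for $t\ge0$, and $E(t)=0$ for $t<0$. Consider the weighted distances to an upper and a lower barrier,

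$$u_i^+=e^{Wt}(\ell+d+E-x_i),\qquad u_i^-=e^{Wt}(x_i-\ell+E).$$

For $t\ge0$ they satisfy

$$\dot u_i^\pm\ge\Big(W-\sum_ja_{ij}\Big)u_i^\pm+\sum_ja_{ij}e^{WT_{ij}}u_j^\pm(t-T_{ij}), \tag{7}$$

because by (5) the left side minus the right side equals

$$e^{Wt}\Big\{\dot E\mp e_i+\sum_ja_{ij}[E(t)-E(t-T_{ij})]\Big\}\ge0.$$

All $u_i^\pm$ are positive on $[-T,0]$. By (7), none of them can decrease after time $0$ until one of them vanishes. Hence *they are all positive and nondecreasing for $t\ge0$.*

Let $k\ge0$ be an integer and $(i,j)\in\mathcal H(kh)$. Then (7) gives $\dot u_i^\pm\ge a_{ij}u_j^\pm(kh)$ on $[kh+T,kh+h]$, and so

$$u_i^\pm(kh+h)\ge\delta\,u_j^\pm(kh). \tag{8}$$

Now count the vertices in the two sets

$$S_k^\pm=\{i:u_i^\pm(kh)\ge\delta^kd/2\}.$$

By monotonicity, $S_k^\pm\subseteq S_{k+1}^\pm$. Together the two sets cover all vertices, since $u_i^+(0)+u_i^-(0)=d$. One of them therefore contains a root of $\mathcal H(kh)$. Unless that set is already full, it gains a vertex at the next step, by (8) and the observation in Section II-A. The sum of the two sizes starts at $N$ or more, and it is at most $2N-2$ while neither set is full. Hence one of $S_{N-1}^+$ and $S_{N-1}^-$ is full.

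Suppose that it is $S_{N-1}^+$, the other case being symmetric. For $t\in[H-T,H]$ we have $t\ge(N-1)h$, so $e^{-Wt}u_i^+(t)\ge\rho d$ for all $i$. Together with $u_i^->0$, this gives

$$\ell-E(H)\le x_i(t)\le\ell+(1-\rho)d+E(H).$$

Thus $D(H)\le(1-\rho)d+2E(H)$, and letting $d\downarrow D(0)$ proves (6). ∎

*Proof of Theorem 1:* Take the Slotine–Li function [18]

$$V_i=\tfrac12s_i^\top M_is_i+\tfrac12\Delta\vartheta_i^\top\Gamma_i^{-1}\Delta\vartheta_i.$$

Equations (3), (4) and Property 2 give $\dot V_i=-s_i^\top K_is_i$. By Property 1, $s_i$ and $\Delta\vartheta_i$ are bounded. Equation (2) and $\dot q_i=z_i+s_i$ form a linear system for $(q,z)$ with bounded coefficients and bounded input, so there is no finite escape time. Integrating $\dot V_i$ then gives $s_i\in\mathcal L_2$.

Set $r_i=q_i+z_i/\alpha$, so that $\xi_i=\alpha r_i+s_i$. In these variables,

$$\begin{aligned}
\dot q_i&=\alpha(r_i-q_i)+s_i,\\
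\dot r_i&=\sum_jw_{ij}(t)(r_j-r_i)+\frac1\alpha\sum_jw_{ij}(t)(s_j-s_i).
\end{aligned} \tag{9}$$

Each coordinate of (9) has the form (5), with $N=2n$, $T=0$ and square-integrable inputs. The vertices $r_i$ carry the given graph, and each vertex $q_i$ has one permanent edge, of weight $\alpha$, to $r_i$.

Every time interval of length $2L$ contains some $[t_{i_p},t_{i_{p+1}})$, in which each edge of the union graph is present for at least $T_D$. A root of that union remains a root after the vertices $q_i$ are attached. Proposition 1 therefore applies with $h=2L$ and $\delta=\min\{1,\underline wT_D,2\alpha L\}$, and yields

$$q_i-q_j\to0,\qquad z_i=\alpha(r_i-q_i)\to0.$$

Finally, the right sides of (9) are bounded, so $\dot q_i$ and $\dot z_i=\alpha(\dot r_i-\dot q_i)$ are bounded. By (4) and Properties 1 and 4, so is $\dot s_i$. As in [19], the derivative of $|s_i|^3$ is then integrable, its modulus being at most $3|s_i|^2|\dot s_i|$. Thus $|s_i|$ has a limit, which is zero because $s_i\in\mathcal L_2$. Hence $\dot q_i=z_i+s_i\to0$. ∎

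*Remark 2:* Property 4 enters only in the last paragraph, and only along the solution considered. For a solution with bounded positions, continuity of $C_i$ and $Y_i$ can replace it. The upper bound on $t_{k+1}-t_k$ stated in [9] needs no separate mention, since $t_{k+1}-t_k\le L$.

## IV. Consensus With Communication Delays and Switching Topology

Let $T_{ij}\ge0$ be arbitrary constant delays, let $T=\max_{i,j}T_{ij}$, and let the $\xi_j$ have bounded measurable initial histories on $[-T,0)$. Following [9], replace (2) by

$$\dot z_i=-\alpha\dot q_i+\sum_jw_{ij}(t)\,[\xi_j(t-T_{ij})-\xi_i]. \tag{10}$$

**Theorem 2** ([9, Theorems 2 and 3]): *Theorem 1 remains true, under the same hypotheses, when (2) is replaced by (10). This includes the case of a fixed graph containing a directed spanning tree.*

*Proof:* The energy estimate is unchanged. The system for $(q,z)$ is now a linear delay system with bounded coefficients and input, so again there is no finite escape time. For $t\ge T$, the second line of (9) becomes

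$$\dot r_i=\sum_jw_{ij}(t)[r_j(t-T_{ij})-r_i]+\frac1\alpha\sum_jw_{ij}(t)[s_j(t-T_{ij})-s_i].$$

The last sum is still bounded and square-integrable. Proposition 1, with $h=T+2L$ and the same $\delta$, gives $q_i-q_j\to0$ and $z_i\to0$. It also bounds $r_j(t-T_{ij})-r_i(t)$, so $\dot r_i$ is bounded, and the last paragraph of the proof of Theorem 1 applies unchanged. For a fixed graph, take $t_k=k$ and $L=T_D=1$. ∎

## V. An Example Concerning Property 4

This section is not used in the proofs above. It shows that $\dot q_i\to0$ can fail under Properties 1–3 alone, so that no proof can dispense with a condition such as Property 4.

Take $n=2$, $m=1$, $\alpha=K_i=1$, $\Gamma_i=I_2$, and no delays. Let $M_i=1$, $C_i=0$, $Y_i=[\dot\zeta,\ g_i(q_i)]$ and $\vartheta_i=[1,1]^\top$. Properties 1–3 hold for any $g_i$. We first choose the motion and then fit $g_i$ to it.

Let the only edge be $(1,2)$ when $\sin t>0$ and $(2,1)$ when $\sin t<0$, with weight $4\pi$. This graph satisfies the hypotheses of Theorem 1. Choose a smooth $\beta:[0,\infty)\to[0,1]$, made of narrow pulses, with $\beta(k)=1$ for $k=1,2,\dots$ and $\int_t^\infty\beta=O(1/t)$. Put

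$$q_1=\ln(1+t)-\int_t^\infty\beta,\qquad q_2=q_1+\eta,\qquad \dot\eta+\eta=\frac{\sin t}{4(1+t)},\quad\eta(0)=0.$$

Variation of constants and the inequality $(1+t)/(1+\sigma)\le1+t-\sigma$ for $0\le\sigma\le t$ give $|\eta|\le\frac1{2(1+t)}$, and hence $|\dot\eta|\le\frac3{4(1+t)}$. Thus $\dot q_i>0$ and $q_i\to\infty$ for both systems.

Define $z_i$ by (2). For $r_i=q_i+z_i$, this reads

$$\dot r_1=\frac{\pi\max\{\sin t,0\}}{1+t},\qquad\dot r_2=\frac{\pi\max\{-\sin t,0\}}{1+t}.$$

Both numerators are periodic with mean one. Integration by parts gives $r_i=\ln(1+t)+c_i+O(1/t)$, and we choose $z_i(0)$ so that $c_i=0$. Then $s_i=\beta+O(1/t)$ and $\dot z_i=-\beta+O(1/t)$ are bounded and square-integrable. For a sufficiently large constant $B$, we may therefore define

$$\mu_i=-\int_0^t\dot z_is_i,\qquad\nu_i=\Big(B-s_i^2-\mu_i^2-2\int_0^ts_i^2\Big)^{1/2}\ge1.$$

Define $g_i$ on $[q_i(0),\infty)$ by

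$$g_i(q_i(t))=\frac{\dot s_i+s_i-\mu_i\dot z_i}{\nu_i},$$

and extend it by the constant $g_i(q_i(0))$ to the left. It is locally Lipschitz, because the right side is locally Lipschitz in $t$ and $q_i$ has a smooth inverse. These definitions, with differentiation of $\nu_i^2$, give

$$\dot s_i=-s_i+\mu_i\dot z_i+\nu_ig_i(q_i),\qquad\dot\mu_i=-\dot z_is_i,\qquad\dot\nu_i=-g_i(q_i)s_i.$$

These are (4) and the update law in (3), with $\Delta\vartheta_i=[\mu_i,\nu_i]^\top$. We have thus constructed a closed-loop solution with $\dot q_1(k)>1$ for every positive integer $k$.

## VI. Conclusion

We have derived the consensus theorems of [9] from the usual energy estimate, the change of variables (9), and the single inequality (6). Under Properties 1–3, a dwell time and the uniform joint spanning-tree condition, the position differences tend to zero for arbitrary constant delays. With the customary Property 4, which cannot simply be dropped, the velocities tend to zero as well.
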